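# Mixability made sharp: the regret of the aggregating forecaster in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth $\alpha$-mixable loss in dimension $d$, Vovk's aggregating forecaster has regret at most $\frac{d}{2\alpha}\log n+O(1)$. Its fast substitutes multiply the leading term by a problem-dependent factor. For logistic regression this factor is proportional to the norm bound $B$, and the best known implementation of the forecaster itself takes time $\tilde O(B^3n^5)$.

We show that the factor can be reduced to $1+\varepsilon$. For every convex, Lipschitz and mixable loss and every fixed data sequence, a particle method matches the guarantee of the aggregating forecaster up to this factor, with high probability and in time nearly linear in $n$. For logistic regression with $K$ classes and $d'$ features of total norm at most one, a variant has expected regret $(1+\varepsilon)\big(B^2+\frac{d'(K-1)}2\log n\big)+O(1)$. The constant $\frac{d'(K-1)}2$ is optimal. The total time is $\tilde O(nd'K/\varepsilon^2)$ plus a polynomial term independent of $n$.

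## 1 Introduction

An online forecaster answers a stream of queries one at a time. In round $t$ it sees an input $x_t$, commits to a prediction $\hat y_t$, observes an output $y_t$ and pays $\ell(\hat y_t,y_t)$. It is compared with reference predictors $f_\theta$, $\theta\in\mathbb R^d$, through the regret
$$R_n(\theta)=\sum_{t=1}^n\ell(\hat y_t,y_t)-L_n(\theta),\qquad L_n(\theta)=\sum_{t=1}^n\ell(f_\theta(x_t),y_t).$$

For convex Lipschitz losses, Online Gradient Descent has regret $O(\sqrt n)$ and costs $O(d)$ per round (Zinkevich, 2003). Much more is possible when the loss is $\alpha$-mixable. Given a prior $\pi$, the aggregating forecaster (Vovk, 2001) guarantees
$$\sum_{t=1}^n\ell(\hat y_t,y_t)\le \mathbb E_\rho L_n+\frac{\mathrm{KL}(\rho\|\pi)}{\alpha}\qquad\text{for all distributions }\rho. \tag{1}$$
For smooth losses this gives the leading term $\frac d{2\alpha}\log n$ (Kakade and Ng, 2004). However, each prediction is an integral against a posterior that involves all past data.

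Jézéquel, Gaillard and Rudi (2021) made this posterior Gaussian by replacing the losses with quadratics. Their Gaussian Aggregating Forecaster (GAF) applies to convex, mixable, $\gamma$-smooth losses under two further conditions: an upper bound of self-concordance type with parameter $\zeta$, and a lower bound in terms of the Hessian with parameter $\beta$. Their main theorem states that, for $\lambda\ge\max\{4,d\}\zeta/\alpha$,
$$R_n(\theta)\le\lambda\|\theta\|^2+\frac d\alpha\Big[\frac12+\frac{2\sqrt3}\beta\Big]\log\Big(1+\frac{n\beta\gamma}{2\lambda}\Big). \tag{2}$$
For logistic regression over $\|\theta\|\le B$, the factor $1/\beta$ grows linearly with $B$.

Other algorithms face a similar trade-off (Table 1). FOLKLORE (Agarwal, Kale and Zimmert, 2022) has a cost per round quadratic in the dimension, but keeps the factor $B$. Foster et al. (2018) avoid this factor by sampling from the true posterior. Di Gennaro, Chakraborty and Zhivotovskiy (2026) reduced the total cost of that approach to $\tilde O(B^3n^5)$ for two classes. For portfolio selection, Jouanne, Santoni and Scullin (2026) reach the optimal order at a cost per round independent of $n$, with a leading constant far above the optimal one. Lee, Mangoubi and Vishnoi (2019) track log-concave posteriors cheaply, under concentration and drift conditions that arbitrary data can violate.

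| Algorithm | Regret | Total time, up to logarithms |
|---|---|---|
| Gradient descent | $O(B\sqrt n)$ | $nd$ |
| GAF | $O(dB^2+d(B+\log K)\log n)$ | $nd^2K+K^2n^4$ |
| FOLKLORE | $O(d(B+\log K)\log n)$ | $n(d^2K+BK^2)$ |
| Di Gennaro et al. ($K=2$) | $O(d\log(Bn))$ | $B^3n^5\,\mathrm{poly}(d)$ |
| **Theorem 3** | $(1+\varepsilon)\big(B^2+\frac{d_0}2\log n\big)+O(1)$ | $nd/\varepsilon^2+\mathrm{poly}(d,B,1/\varepsilon)$ |
| **Proposition 4** | $(1+\varepsilon)\frac{d_0}2\log(enB^2)+O(1)$ | $n^2\,\mathrm{poly}(d,1/\varepsilon)$ |

*Table 1: Logistic regression with $K$ classes and inputs in the unit ball of $\mathbb R^{d'}$. Here $d=d'K$, $d_0=d'(K-1)$, $B\ge1$ and $n\ge2$. The last two rows concern fixed sequences and hold in expectation and with high probability, respectively.*

**Contributions.** Section 3 introduces the Lazy Aggregating Forecaster (LAF). Theorem 1 shows that it satisfies (1) up to a factor $1+\varepsilon$ on the divergence, in time nearly linear in $n$. For Lipschitz losses this replaces the bracket in (2) by $\frac{1+\varepsilon}2$ and removes both Hessian conditions. The regret remains logarithmic without smoothness.

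Section 4 treats multiclass logistic regression, where we obtain the optimal leading constant at nearly the amortized cost of gradient descent. To our knowledge, this constant was not known to be attainable in nearly linear time even for two classes.

The method samples particles from a posterior at one learning rate and aggregates them at a slightly higher one. Whenever their weights spread out, the gap between the two rates has earned the learner a definite gain. The gain pays for lowering both rates, and this limits how often resampling can occur on any sequence.

Several ingredients come from earlier work. Resampling when weights degenerate is standard in sequential Monte Carlo (Chopin, 2002). Paying for restarts with negative regret appears in Bubeck, Lee and Eldan (2017), Zimmert, Agarwal and Kale (2022) and Jouanne et al. (2026). The telescoping argument for decreasing rates is classical (see de Rooij et al., 2014). Section 4.2 uses subsampling with control variates (Bardenet, Doucet and Holmes, 2017) and importance weights of the kind used for coresets (Huggins, Campbell and Broderick, 2016).

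## 2 Setting

**Protocol and notation.** The sequence $(x_t,y_t)_{t\le n}$ is arbitrary, but it does not depend on the learner's random draws. The horizon $n$ is known. We write $\ell_{x,y}(\theta)=\ell(f_\theta(x),y)$, $\ell_t=\ell_{x_t,y_t}$ and $L_t=\sum_{s\le t}\ell_s$. Costs are counted in loss evaluations and operations on real numbers. All constants in $O(\cdot)$ are universal.

**Assumptions.** We use two assumptions throughout.

- **(M)** The loss is $\alpha$-mixable. Given $x$, points $\theta_1,\dots,\theta_m$ and a probability vector $w$, a substitution rule returns $\hat y$ such that, for all $y$,
$$\ell(\hat y,y)\le-\frac1\alpha\log\sum_iw_ie^{-\alpha\ell_{x,y}(\theta_i)}.$$
- **(L)** Every $\ell_{x,y}$ is convex and $G$-Lipschitz on $\mathbb R^d$.

Jézéquel et al. (2021) use mixability for Gaussian distributions, whereas (M) concerns finite mixtures. For the logarithmic loss, the rule simply averages $m$ predicted distributions. Lipschitz continuity is not among their hypotheses. Here it takes the place of their two Hessian conditions.

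For a regularization parameter $\lambda>0$, we set
$$\pi=\mathcal N\Big(0,\frac{I}{2\alpha\lambda}\Big),\qquad v=\frac{\alpha G^2}{2\lambda}.$$

## 3 Algorithm and regret bound

LAF takes as input $\lambda>0$, an accuracy $\varepsilon\in(0,1)$, a confidence level $\delta\in(0,1)$ and a divergence budget $D\ge1$. Set
$$\tau=\tfrac1{16},\qquad \chi=100e^{5v},\qquad \eta_1=\alpha, \tag{3}$$
and define from these
$$\kappa=\frac{\varepsilon\tau^2}{800},\qquad m=5\Big\lceil\frac{2\chi}{\kappa^2}\log\frac{6n^2}\delta\Big\rceil,\qquad \eta_{j+1}=\frac{\eta_j}{1+\kappa/(2D)},\qquad \nu_j=\frac{\eta_j}{1+\varepsilon}. \tag{4}$$

**Algorithm (LAF).** The rounds are divided into blocks. Block $j$ starts after round $t_j$, with $t_1=0$.

1. Draw $\theta_1,\dots,\theta_m$ independently from $P_j\propto e^{-\nu_jL_{t_j}}\pi$, each to total variation accuracy $\delta/(8nm)$. Write $g_t=\eta_j(L_t-L_{t_j})$.
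2. In round $t$, predict by (M) with weights $w_i\propto e^{-g_{t-1}(\theta_i)}$.
3. After observing $y_t$, let $q_t^-$ and $q_t^+$ be the $(m/5)$-th and $(4m/5)$-th smallest of the numbers $g_t(\theta_i)$. If $q_t^+-q_t^->\tau$ and $t<n$, the block is *closed* and $t_{j+1}=t$. Otherwise the block continues.

**Theorem 1.** *Assume (M) and (L). For every sequence, LAF satisfies both statements below with probability at least $1-\delta$.*

*(i) For every distribution $\rho$ with $\mathrm{KL}(\rho\|\pi)\le D$,*
$$\sum_{t=1}^n\ell(\hat y_t,y_t)\le\mathbb E_\rho L_n+\frac{(1+\varepsilon)\,\mathrm{KL}(\rho\|\pi)+\varepsilon}{\alpha}. \tag{5}$$

*(ii) There are $O(\varepsilon^{-1}D\log(2+n\sqrt v))$ blocks. Besides one call to (M) per round, the total cost is at most*
$$n\cdot D\,\varepsilon^{-3}e^{O(1+v)}\Big(d\log\frac{3n}{\varepsilon\delta}\Big)^{O(1)}.$$

*In particular, suppose that the losses are $\gamma$-smooth and $D\ge\alpha\lambda B^2+\frac d2\log(1+\frac{n\gamma}{2\lambda})$. Then on the same event, for all $\|\theta\|\le B$,*
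$$R_n(\theta)\le(1+\varepsilon)\Big[\lambda\|\theta\|^2+\frac d{2\alpha}\log\Big(1+\frac{n\gamma}{2\lambda}\Big)\Big]+\frac\varepsilon\alpha. \tag{6}$$
*Without smoothness, the last statement holds with $\gamma$ replaced by $\alpha nG^2/d$ and with $\frac d{2\alpha}$ added to the bound.*

The natural choice is $\lambda$ of order $\alpha G^2$. Then $v=O(1)$, there are $O(\varepsilon^{-2}\log(2n/\delta))$ particles, and the amortized cost per round is polylogarithmic in $n$. In contrast with (2), the radius $B$ affects only the additive term, and $\lambda$ need not grow with $d$.

Statement (i) also gives an additive comparison with the exact forecaster. Suppose that the exact posterior $\rho\propto e^{-\alpha L_n}\pi$ has divergence at most $D$. Then LAF with accuracy $\varepsilon/(D+1)$ loses at most $-\frac1\alpha\log\mathbb E_\pi e^{-\alpha L_n}+\varepsilon/\alpha$.

*Sketch of proof.* The complete argument is in Appendix B. While a block is open, two quantiles of the convex function $g_t$ are close under $P_j$. Log-concavity then forces its lower tail to decay exponentially. Hence $e^{-g_t}$ has a bounded relative variance, and the particles do almost as well as the exact mixture at rate $\eta_j$.

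When the block closes, $g_t$ is far from constant. Jensen's inequality between the rates $\eta_j$ and $\nu_j$ then has slack, and the learner gains at least $\kappa/\nu_j$ over exponential weights at rate $\nu_j$. Passing from $\nu_j$ to $\nu_{j+1}$ costs less than this gain. The rates decrease geometrically, and no block can close once they are of order $\alpha/(n\sqrt v)$ with a small enough constant.

## 4 Specific settings: robust regression and multiclass logistic regression

### 4.1 Robust regression

Let $\|x_t\|\le R$ and let $y_t\in\mathbb R$ be unrestricted. The learner predicts a density and pays the logarithmic loss. The predictor $f_\theta(x)$ is the density proportional to $e^{-\phi(y-\theta^\top x)}$, where $\phi$ is convex and 1-Lipschitz and $e^{-\phi}$ is integrable. Then (M) holds with $\alpha=1$ and (L) holds with $G=R$.

For the Huber function, $\gamma=R^2$, and (6) with $\lambda=R^2$ gives
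$$R_n(\theta)\le(1+\varepsilon)\big[B^2R^2+\tfrac d2\log(1+n/2)\big]+\varepsilon.$$
The nonsmooth bound covers the Laplace model $\phi=|\cdot|$. Neither model satisfies the hypotheses of (2), under which a loss whose Hessian vanishes at one point must be affine.

### 4.2 Logistic regression

Let $x\in\mathbb R^{d'}$ with $\|x\|\le R$, and let $y\in\{1,\dots,K\}$ with $K\ge2$. Put $d=d'K$ and $d_0=d'(K-1)$. The model is
$$p_\theta(k\mid x)\propto e^{\theta^\top(e_k\otimes x)},\qquad \ell_{x,y}(\theta)=-\log p_\theta(y\mid x).$$
Averaging probability vectors gives (M) with $\alpha=1$. Assumption (L) holds with $G=\sqrt2R$, so $v=R^2/\lambda$.

The Hessians satisfy $\nabla^2\ell_{x,y}\preceq\frac12(I-\mathbf 1\mathbf 1^\top/K)\otimes xx^\top$ (Böhning, 1992). The sum of these bounds over the $n$ rounds has rank at most $d_0$ and trace at most $(K-1)nR^2/2$. By Lemma 6, we may therefore replace the bracket in (6) by
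$$Q_n(\lambda)=\lambda B^2+\frac{d_0}2\log\Big(1+\frac{nR^2}{4\lambda d'}\Big).$$
We take $D=1+Q_n(\lambda)$ in the rest of this section.

**Corollary 2.** *With probability at least $1-\delta$, LAF with $\lambda=R^2$ satisfies, for all $\|\theta\|\le B$,*
$$R_n(\theta)\le(1+\varepsilon)\Big[B^2R^2+\frac{d_0}2\log\Big(1+\frac n{4d'}\Big)\Big]+\varepsilon.$$

The coefficient $d_0/2$ cannot be lowered. When the inputs cycle through $Re_1,\dots,Re_{d'}$, the model consists of $d'$ multinomial families with $d_0$ free parameters in total. By Rissanen (1984), every forecaster then has worst-case regret at least $(1-o(1))\frac{d_0}2\log n$, as $n\to\infty$ with $d',K,B,R$ fixed. The bound extends to the expected regret of randomized forecasters by convexity of the logarithmic loss.

**A version with nearly linear cost in the dimension.** The expensive part of LAF is the sampler, which reads all past data. Fast-LAF compresses each block when it closes. Let
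$$N=\frac{nd(2+BR)}\varepsilon,\qquad \delta=N^{-C_1},\qquad \Gamma=e^{C_2\sqrt{\log N}},\qquad M=\frac{\Gamma^5d}{\kappa^2},$$
where first $C_1$ and then $C_2$ are chosen as large enough universal constants. Denote the Bregman divergence of $\ell_t$ by
$$\Delta_t(\theta,\theta')=\ell_t(\theta)-\ell_t(\theta')-\nabla\ell_t(\theta')^\top(\theta-\theta').$$

When block $j$ closes at round $T$, draw $2m+1$ new independent points $c,\theta'_1,\theta''_1,\dots,\theta'_m,\theta''_m$ from $P_j$. For each $t_j<t<T$, draw an independent $Z_t\sim\mathrm{Bernoulli}(r_t)$ and form $\tilde\ell_t$, where
$$r_t=\min\Big\{1,\ \frac1n+M\eta_j\max_i\Delta_t(\theta_i',\theta_i'')\Big\},$$
$$\tilde\ell_t(\theta)=\ell_t(c)+\nabla\ell_t(c)^\top(\theta-c)+\frac{Z_t}{r_t}\Delta_t(\theta,c).$$
For all other rounds, $\tilde\ell_t=\ell_t$. Step 1 of the algorithm now uses $\tilde L_t=\sum_{s\le t}\tilde\ell_s$ to define $P_j$. The functions $g_t$ still use the true losses. The affine parts are merged into one, and examples with $Z_t=0$ are discarded.

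**Theorem 3.** *For every sequence and every $\|\theta\|\le B$, Fast-LAF with $\lambda=R^2$ satisfies*
$$\mathbb E R_n(\theta)\le(1+\varepsilon)\Big[B^2R^2+\frac{d_0}2\log\Big(1+\frac n{4d'}\Big)\Big]+2\varepsilon.$$
*Its expected number of arithmetic operations is*
$$O\big(nd\,\varepsilon^{-2}\log N\big)+\big(d(2+BR)/\varepsilon\big)^{O(1)}.$$

**Very large radii.** The term $B^2R^2$ is negligible when $BR=o(\sqrt{d\log n})$. For larger radii we need a wider prior. Following Foster et al. (2018), we then smooth the predictions, which removes the factor $e^{O(v)}$ from the cost.

**Proposition 4.** *Let $a\in(0,1]$, $\lambda=d_0/(2B^2)$, $\mu=\varepsilon/(2n)$ and $k=4+\lceil\log(K/\mu)\rceil$. Run LAF with (3) replaced by*
$$\tau=\frac1{4k},\qquad\chi=8(K/\mu)^a,\qquad\eta_1=a,$$
*and replace each predicted probability vector $p$ by $(1-\mu)p+\mu\mathbf 1/K$. With probability at least $1-\delta$, for all $\|\theta\|\le B$,*
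$$R_n(\theta)\le\frac{(1+\varepsilon)d_0}{2a}\Big[1+\log\Big(1+\frac{nB^2R^2}{2d_0d'}\Big)\Big]+\frac{2\varepsilon}a,$$
*and the total cost is $n^{1+a}\big(d\varepsilon^{-1}\log(n(3+BR)/\delta)\big)^{O(1)}$.*

**Comparison with earlier algorithms.** Theorem 3 removes the factor $BR+\log K$ from the leading terms of GAF and FOLKLORE. For long sequences, it also lowers the cost per round from quadratic to nearly linear in $d$. Proposition 4 with $a=1$ keeps the constant of the exact forecaster for every $B$. Its cost is quadratic in $n$ and polylogarithmic in $B$, against $\tilde O(B^3n^5)$ in Di Gennaro et al. (2026). FOLKLORE retains the advantage of being deterministic.

## Conclusion and future work

For convex Lipschitz losses, the regret bound of the aggregating forecaster can be reached in nearly linear time, up to a factor arbitrarily close to one.

Some limitations remain. The proofs need a sequence that does not react to the learner's random draws, so adaptive environments are not covered. The costs are amortized, their constants and polynomial degrees are large, and we report no experiments. Finally, we do not know whether the additive term $B^2R^2$ can be removed while keeping both the optimal constant and nearly linear time.

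# Supplementary material

## A Notation and standard facts

Call a distribution $P$ *admissible* if $P\propto e^{-U}\pi$ for a convex function $U:\mathbb R^d\to\mathbb R$. Every $P_j$ in LAF and Fast-LAF is admissible. We use the following known results.

**(F1)** If $P$ has a log-concave density, then $P((1-s)A+sA')\ge P(A)^{1-s}P(A')^s$ for convex sets $A,A'$ and $s\in(0,1)$ (Prékopa, 1973).

**(F2)** If $P$ is admissible and $h$ is $\Lambda$-Lipschitz, then
$$\mathbb E_Pe^{h-\mathbb E_Ph}\le e^{\Lambda^2/(4\alpha\lambda)},\qquad \mathrm{Var}_P(h)\le\Lambda^2/(2\alpha\lambda).$$
This is concentration for strongly log-concave measures (Ledoux, 2001).

**(F3)** The empirical distribution function of $m$ i.i.d. real variables is uniformly within $0.01$ of the true one, except with probability $2e^{-m/5000}$ (Massart, 1990).

**(F4)** Let $W\ge0$ satisfy $\mathbb EW^2\le\chi(\mathbb EW)^2$. The mean of $m$ independent copies of $W$ is at least $(1-s)\mathbb EW$, except with probability $e^{-ms^2/(2\chi)}$ (Maurer, 2003).

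**(F5)** There is a universal $C_0$ with the following property. If $X$ is a symmetric log-concave vector, $H\succeq0$ and $Y=X^\top HX$, then
$$\Pr[Y>C_0u^2\,\mathbb EY]\le e^{-u}\quad(u\ge1),\qquad \Pr[Y\ge\mathbb EY/C_0]\ge\tfrac34$$
(Borell, 1974; Latała, 1999).

**(F6)** Let $U$ be convex and $\Lambda$-Lipschitz, and let $\xi<1/2$. The density proportional to $e^{-U(z)-\|z\|^2/2}$ can be sampled to total variation accuracy $\xi$ with $(d\log\frac{2+\Lambda}\xi)^{O(1)}$ evaluations of $U$ and arithmetic operations. The output has norm at most $\Lambda+\sqrt d+\sqrt{2\log(2/\xi)}$. Indeed, the ball of this radius carries mass at least $1-\xi/2$, and the rounding and sampling algorithms of Lovász and Vempala (2006) apply to the restriction to it.

## B Main proofs

### Proof of Theorem 1

Both algorithms draw at most $4nm$ points. By coupling, we may treat all draws as exact at the price of $\delta/2$ in probability.

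**Step 1: a good event.** Condition on the history before block $j$. Drop the index $j$ from $P_j,\eta_j,\nu_j$, write $\mathbb E$ for expectation under $P$, and write $\hat{\mathbb E}$ for the average over the particles. The functions $g_t$, $t_j\le t\le n$, do not depend on the particles, because the sequence is fixed.

Apply (F3), and apply (F4) with $s=1-e^{-\kappa}\ge\kappa/2$. By a union bound over $t$, with probability at least $1-\delta/(2n)$ the following hold for all these $t$:
$$P(g_t<q_t^-)\le0.21,\qquad P(g_t\le q_t^+)\ge0.79, \tag{7}$$
$$P(g_t\le q_t^-)\ge0.19,\qquad P(g_t\ge q_t^+)\ge0.19, \tag{8}$$
$$\mathbb Ee^{-2g_t}\le\chi(\mathbb Ee^{-g_t})^2\quad\Longrightarrow\quad\hat{\mathbb E}e^{-g_t}\ge e^{-\kappa}\,\mathbb Ee^{-g_t}. \tag{9}$$
There are at most $n$ blocks. So with probability at least $1-\delta/2$ these statements hold in every block, and we assume this from now on.

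**Step 2: the particles match the exact mixture.** Let $T$ be the last round of the block and $A_j$ the learner's loss in it. Since $\eta\le\alpha$, Jensen's inequality shows that the prediction also satisfies (M) with $\eta$ in place of $\alpha$. Thus
$$\eta\,\ell(\hat y_t,y_t)\le-\log\frac{\hat{\mathbb E}e^{-g_t}}{\hat{\mathbb E}e^{-g_{t-1}}},\qquad\text{and so}\qquad \eta A_j\le-\log\hat{\mathbb E}e^{-g_T}.$$

We have $q_{T-1}^+-q_{T-1}^-\le\tau$, either because the block was still open or because $g_{T-1}=0$. By (7), the number $q=q^-_{T-1}$ satisfies
$$P(g_{T-1}<q)\le0.21,\qquad P(g_{T-1}\le q+\tau)\ge0.79. \tag{10}$$
Lemma 5(b), with $g=g_{T-1}$ and $h=\eta\ell_T$, gives the premise of (9) at time $T$. Hence
$$\eta A_j\le-\log\mathbb Ee^{-g_T}+\kappa. \tag{11}$$

**Step 3: closing a block yields a gain.** Put $\omega=1/(1+\varepsilon)\in[\frac12,1]$ and $w=e^{-g_T}/\mathbb Ee^{-g_T}$. Convexity of $s\mapsto w^s$ gives $w^\omega\le(2-2\omega)\sqrt w+(2\omega-1)w$. Since $\mathbb Ew=1$,
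$$\mathbb Ew^\omega\le1-(1-\omega)\,\mathbb E(\sqrt w-1)^2\le1. \tag{12}$$

Suppose that the block is closed, so that $q_T^+-q_T^->\tau$. By (8),
$$P(|g_T-z|\ge\tau/2)\ge0.19\qquad\text{for every }z\in\mathbb R. \tag{13}$$
Take $z=-\log\mathbb Ee^{-g_T}$. Then $|\sqrt w-1|\ge1-e^{-\tau/4}\ge\tau/5$ on a set of mass at least $0.19$. As $1-\omega\ge\varepsilon/2$, inequality (12) gives
$$\mathbb Ew^\omega\le1-0.0038\,\varepsilon\tau^2\le e^{-3\kappa}.$$
Multiply (11) by $\omega$ and use $\omega\log\mathbb Ee^{-g_T}=\log\mathbb Ee^{-\omega g_T}-\log\mathbb Ew^\omega$. We obtain
$$\nu_jA_j\le-\log\mathbb E_{P_j}e^{-\nu_j(L_T-L_{t_j})}+\begin{cases}-2\kappa&\text{if the block is closed,}\\ \kappa&\text{otherwise.}\end{cases} \tag{14}$$

**Step 4: summation.** This step uses (14) only with $-\kappa$ in place of $-2\kappa$. Let $J$ be the number of blocks, let $t_{J+1}=n$, and define
$$F_t(\nu)=-\frac1\nu\log\mathbb E_\pi e^{-\nu L_t}.$$
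The first term on the right of (14) equals $\nu_j[F_{t_{j+1}}(\nu_j)-F_{t_j}(\nu_j)]$. By Jensen's inequality, $F_t$ is nonincreasing in $\nu$, so $F_{t_{j+1}}(\nu_j)\le F_{t_{j+1}}(\nu_{j+1})$. Since $F_0=0$, summing over the blocks gives
$$\sum_{j\le J}A_j\le F_n(\nu_J)+\frac\kappa{\nu_J}-\sum_{j<J}\frac\kappa{\nu_j}.$$

The Donsker–Varadhan inequality gives $F_n(\nu_J)\le\mathbb E_\rho L_n+\mathrm{KL}(\rho\|\pi)/\nu_J$. Also, by (4),
$$\frac1{\nu_J}=\frac1{\nu_1}+\frac1{2D}\sum_{j<J}\frac\kappa{\nu_j}.$$
Because $\mathrm{KL}(\rho\|\pi)+\kappa\le2D$, it follows that
$$\sum_{j\le J}A_j\le\mathbb E_\rho L_n+\frac{\mathrm{KL}(\rho\|\pi)+\kappa}{\nu_1}\le\mathbb E_\rho L_n+\frac{(1+\varepsilon)\mathrm{KL}(\rho\|\pi)+\varepsilon}{\eta_1}. \tag{15}$$
This proves (i).

Inequality (6) follows from Lemma 6 with $H=n\gamma I$ and $b=0$. Without smoothness, apply the same lemma with
$$L_n(\theta+u)-L_n(\theta)\le nG\|u\|\le\frac d{2\alpha}+\frac{\alpha n^2G^2}{2d}\|u\|^2.$$

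**Step 5: cost.** If block $j$ is closed, (13) and (F2) give
$$0.19\,\tau^2/4\le\mathrm{Var}_{P_j}(g_T)\le n^2v(\eta_j/\alpha)^2.$$
Hence $\eta_j/\alpha\ge\tau/(5n\sqrt v)$. Since $\eta_j\le\alpha e^{-(j-1)\kappa/(4D)}$,
$$J\le2+\frac{4D}\kappa\log\Big(1+\frac{5n\sqrt v}\tau\Big). \tag{16}$$
The rounds themselves cost $O(nm)$. There are $Jm$ calls to (F6), with $\Lambda\le n\sqrt v$ after rescaling, and each evaluation of $U$ takes at most $n$ loss evaluations. This proves (ii). ∎

### Proof of Theorem 3

Steps 1–3 and inequality (16) use only that $P_j$ is admissible and is determined before the block starts. They therefore hold for Fast-LAF. We first show that compression uses up at most $\kappa$ of the gain in (14).

**Compressing a block.** Condition on the history up to the closing of block $j$ at round $T$, on the good event. Put $I=\{t_j+1,\dots,T-1\}$, $g=g_{T-1}$, $\tilde g=\eta\sum_{t\in I}\tilde\ell_t$ and $\xi=\delta^4$. By (10), Lemma 7 applies and provides numbers $s_t$. By its parts (a) and (b), except with probability $m\xi+n2^{-m}$,
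$$s_t/\Gamma\le\max_i\Delta_t(\theta_i',\theta_i'')\le\Gamma s_t\qquad\text{for all }t\in I.$$
Fix pairs with this property. Part (c) gives $\sum_{t\in I}r_t\le1+M\Gamma^2d$. By Chernoff's bound, the block retains $O(M\Gamma^2d)$ examples, except with probability $\xi$.

Let $\theta\sim P$ be independent of all other draws. By part (a), with probability at least $1-\xi$ we have $\Delta_t(\theta,c)\le\Gamma s_t$ for all $t\in I$. For such a pair $(\theta,c)$,
$$\tilde g(\theta)-g(\theta)=\sum_{t\in I}\Big(\frac{Z_t}{r_t}-1\Big)\eta\,\Delta_t(\theta,c)$$
is a sum of independent centered terms. Terms with $r_t=1$ vanish. For the others $r_t\ge M\eta s_t/\Gamma$, so each is at most $\Gamma^2/M\le\kappa^2/\Gamma$ in absolute value. The total variance is at most $(\Gamma^2/M)\cdot\Gamma^2d=\kappa^2/\Gamma$. By Bernstein's inequality, $|\tilde g(\theta)-g(\theta)|>\kappa/2$ has probability at most $2e^{-\Gamma/10}\le\xi$.

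The random set $S=\{|\tilde g-g|>\kappa/2\}$ thus has expected $P$-mass at most $2\xi$. By Markov's inequality, $P(S)\le\sqrt{2\xi}$ except with probability $\sqrt{2\xi}$. For $C_1$ large enough, the failure probabilities above add up to at most $\delta/n$, and outside these failures
$$P(S)\le0.04,\qquad\sqrt{\chi P(S)}\le\kappa/4.$$

By (10), the convex function $\omega\tilde g$ then satisfies the hypothesis of Lemma 5 with threshold $\omega(q-\kappa/2)$. Put $\tilde W=e^{-\omega\tilde g-\nu\ell_T}$ and $W=e^{-\omega g-\nu\ell_T}$. The Cauchy–Schwarz inequality and Lemma 5(b) give
$$\mathbb E_P\tilde W\le e^{\kappa/2}\,\mathbb E_PW+\sqrt{P(S)\,\mathbb E_P\tilde W^2}\le e^{\kappa/2}\,\mathbb E_PW+\frac\kappa4\mathbb E_P\tilde W.$$
Hence $\mathbb E_P\tilde W\le e^\kappa\mathbb E_PW$. So (14) holds with $\tilde L$ in place of $L$ and $-\kappa$ in place of $-2\kappa$. The last block is not modified.

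**Regret.** Let $\rho$ be the Gaussian of Lemma 6 for the comparator $\theta$ and the true losses. It is deterministic. By Step 4 applied to $\tilde L$, with probability at least $1-2\delta$,
$$X:=\sum_{t=1}^n\ell(\hat y_t,y_t)-\mathbb E_\rho\tilde L_n\le(1+\varepsilon)\mathrm{KL}(\rho\|\pi)+\varepsilon.$$

We also need a bound on $X$ that always holds. Each $\tilde\ell_t$ is $3nG$-Lipschitz, because $r_t\ge1/n$. By (F6), every sampled point has norm at most $R^{-1}N^{O(1)}\sqrt{\log(1/\delta)}$, with an exponent independent of $C_1$. The learner's loss in a round is at most the largest loss of a particle. Each $\tilde\ell_t$ lies above a tangent of $\ell_t$ at a sampled point. Therefore $X\le N^{O(1)}\sqrt{\log(1/\delta)}$ always.

For $C_1$ large enough, the failure event thus contributes at most $\varepsilon$ to $\mathbb EX$. Each $Z_t$ is drawn after $r_t$ and $c$ are fixed, so $\mathbb E\tilde L_n=L_n$ pointwise. This holds for the approximate sampler as well. Fubini's theorem and Lemma 6 now give the regret bound.

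**Cost.** Prediction and compression take $O(md)$ operations per round, and $m=O(\varepsilon^{-2}\log N)$. Outside the failure event there are $O(Jm)$ calls to the sampler, and evaluating $\tilde L_{t_j}$ takes $O(JM\Gamma^2d^2)$ operations. By (16) and (F6), all sampling costs at most
$$e^{O(\sqrt{\log N})}(N/n)^{O(1)}\le\sqrt n\,(N/n)^{O(1)}\le n+(N/n)^{O(1)}.$$
On the failure event the cost is at most $n^2m(d\log N)^{O(1)}$. Its contribution to the expectation obeys the same bound, since $\delta\le n^{-2}$. ∎

### Proof of Proposition 4

Charge the learner $\ell(\hat y_t,y_t)-2\mu$ in round $t$, and let $A_j$ denote the charge in block $j$. The charges understate the total loss by $\varepsilon$. Since $-\log(1-\mu)\le2\mu$, each charge satisfies the inequality in (M). It is also at most $\log(K/\mu)$. Steps 1, 3, 4 and 5 apply to the new parameters, so only (11) needs a new proof.

With $q$ as in (10), put $w=e^{q-g_{T-1}}$, $u=e^{-\eta\ell_T}\le1$ and $\sigma=(\mu/K)^a$. Lemma 5(a) gives $\mathbb Ew^k\le2$ and $\mathbb Ew\ge1/2$. We distinguish two cases.

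*Case 1: $\mathbb E[wu]\ge\sigma\mathbb Ew$.* By Hölder's inequality,
$$\mathbb E[w^2u^2]\le\mathbb E[w^2u]\le(\mathbb Ew^k)^{\frac1{k-1}}(\mathbb E[wu])^{\frac{k-2}{k-1}}.$$
Since $\mathbb E[wu]\ge\sigma/2$ and $k-1\ge\log(4/\sigma)$,
$$\frac{\mathbb E[w^2u^2]}{(\mathbb E[wu])^2}\le\Big(\frac4\sigma\Big)^{\frac1{k-1}}\frac2\sigma\le\frac{2e}\sigma\le\chi.$$
So (9) applies at time $T$, and (11) follows.

*Case 2: $\mathbb E[wu]<\sigma\mathbb Ew$.* We have $\mathbb Ew^2\le2\le\chi(\mathbb Ew)^2$, so (9) applies at time $T-1$. The last charge is at most $\log(K/\mu)$, and $\eta\le a$. Hence
$$e^{-\eta A_j}\ge\sigma\,\hat{\mathbb E}e^{-g_{T-1}}\ge e^{-\kappa}\sigma\,\mathbb Ee^{-g_{T-1}}\ge e^{-\kappa}\,\mathbb Ee^{-g_T},$$
which is (11).

The regret bound follows from (15) with $\eta_1=a$ and Lemma 6. The cost is $nJm$ times the cost of (F6). Here $v$ enters only through logarithms, and $m=n^a(d\varepsilon^{-1}\log(3n/\delta))^{O(1)}$. ∎

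## C Technical lemmas

The first lemma turns information on two quantiles into moment bounds.

**Lemma 5.** *Let $P$ be admissible, $g$ convex and $0<\tau\le1/16$. Suppose that $P(g<q)\le\frac14$ and $P(g\le q+2\tau)\ge\frac34$ for some threshold $q$.*

*(a) We have $\mathbb E_Pe^{q-g}\ge\frac12$, and $\mathbb E_Pe^{k(q-g)}\le2$ for $0<k\le1/(4\tau)$.*

*(b) If $h$ is $\alpha G$-Lipschitz, then $\mathbb E_Pe^{-2(g+h)}\le100e^{5v}\,(\mathbb E_Pe^{-(g+h)})^2$.*

*Proof.* (a) The first claim follows from $\frac34e^{-1/8}\ge\frac12$. For $u>0$, put $s=u/(u+2\tau)$. By convexity,
$$(1-s)\{g<q-u\}+s\{g\le q+2\tau\}\subset\{g<q\}.$$
Then (F1) gives $P(g<q-u)\le\frac14\,3^{-u/(2\tau)}\le e^{-u/(2\tau)}$. Therefore
$$\mathbb E_Pe^{k(q-g)}\le1+\int_0^\infty ke^{ku-u/(2\tau)}\,du\le2.$$

(b) Put $X=\mathbb E_Ph-h$ and $W=e^{q-g+X}$, which is a constant multiple of $e^{-(g+h)}$. By (F2), $\mathbb E_Pe^{sX}\le e^{s^2v/2}$ for all real $s$. The Cauchy–Schwarz inequality and (a) with $k=4$ give $\mathbb E_PW^2\le\sqrt2\,e^{4v}$.

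Chernoff's bound gives $P(X<-\sqrt{2v})\le1/e$. Hence $\mathbb E_PW\ge(\frac34-\frac1e)e^{-1/8-\sqrt{2v}}$. Using $2\sqrt{2v}\le v+2$, we conclude that
$$\frac{\mathbb E_PW^2}{(\mathbb E_PW)^2}\le\frac{\sqrt2\,e^{9/4}}{(3/4-1/e)^2}\,e^{5v}\le100e^{5v}.\qquad∎$$

The next lemma is the Gaussian computation of Kakade and Ng (2004).

**Lemma 6.** *Suppose that $L_n(\theta+u)\le L_n(\theta)+z^\top u+\frac12u^\top Hu+b$ for all $u$, where $z\in\mathbb R^d$, $H\succeq0$ and $b\ge0$. Put*
$$\mathcal K=\alpha\lambda\|\theta\|^2+\tfrac12\log\det\Big(I+\frac H{2\lambda}\Big).$$
*There is a Gaussian $\rho$ with mean $\theta$ such that $\mathrm{KL}(\rho\|\pi)\le\mathcal K$ and, for all $s\ge1$,*
$$\mathbb E_\rho L_n+\frac s\alpha\mathrm{KL}(\rho\|\pi)\le L_n(\theta)+b+\frac s\alpha\mathcal K.$$

*Proof.* Take the covariance $\Sigma=\alpha^{-1}(2\lambda I+H)^{-1}$. Then $\mathbb E_\rho L_n\le L_n(\theta)+b+\frac12\mathrm{Tr}(H\Sigma)$. The formula for the divergence between Gaussians gives $\mathrm{KL}(\rho\|\pi)=\mathcal K-\frac\alpha2\mathrm{Tr}(H\Sigma)$. Both claims follow. ∎

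The last lemma shows that logistic losses accumulate little curvature while a block is open.

**Lemma 7.** *Consider logistic losses with $\lambda=R^2$ and an admissible $P$. Let $I\subset\{1,\dots,n\}$, $\eta>0$ and $\tau=1/16$. Suppose that $g=\eta\sum_{t\in I}\ell_t$ satisfies $P(g<q)\le0.21$ and $P(g\le q+\tau)\ge0.79$. Let $\xi\le0.01$ and $\Gamma\ge\exp(C\sqrt{\log(nK/\xi)})$, with $C$ a large universal constant. Then there are numbers $s_t\ge0$ such that, for independent $\theta,\theta'\sim P$:*

*(a) with probability at least $1-\xi$, $\Delta_t(\theta,\theta')\le\Gamma s_t$ for all $t\in I$;*

*(b) for each $t\in I$, $\Delta_t(\theta,\theta')\ge s_t/\Gamma$ with probability at least $\frac12$;*

*(c) $\eta\sum_{t\in I}s_t\le\Gamma d$.*

*Proof.* Let $\bar\theta$ be the mean of $P$. Define
$$H_t=\nabla^2\ell_t(\bar\theta),\qquad Y_t=(\theta-\theta')^\top H_t(\theta-\theta'),\qquad s_t=\mathbb EY_t.$$
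Put $u=\sqrt{2\log(4nK^2/\xi)}$ and consider the convex set
$$\mathcal G=\big\{z:\ (z-\bar\theta)^\top((e_k-e_l)\otimes x_t)\le u\ \text{ for all }k,l\text{ and }t\in I\big\}.$$
By (F2) and a union bound, $P(\mathcal G)\ge1-\xi/4$.

For $z\in\mathcal G$, all ratios $p_z(k\mid x_t)/p_{\bar\theta}(k\mid x_t)$ lie in $[e^{-u},e^u]$. For every vector $h$,
$$h^\top\nabla^2\ell_t(z)h=\min_{b\in\mathbb R}\sum_kp_z(k\mid x_t)\big(h^\top(e_k\otimes x_t)-b\big)^2.$$
It follows that $e^{-u}H_t\preceq\nabla^2\ell_t\preceq e^uH_t$ on $\mathcal G$. Consequently,
$$\tfrac12e^{-u}Y_t\le\Delta_t(\theta,\theta')\le\tfrac12e^uY_t\qquad\text{whenever }\theta,\theta'\in\mathcal G.$$

The vector $\theta-\theta'$ is symmetric and log-concave. By (F5), except with probability $\xi/2$ we have $Y_t\le C_0\log^2(2n/\xi)\,s_t$ for all $t\in I$. This proves (a). Again by (F5), each event $Y_t\ge s_t/C_0$ has probability at least $3/4$. This proves (b).

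For (c), write $P\propto e^{-V}$ with $\min V=V(z_0)=0$. Convexity gives $V(z)/2\ge V((z+z_0)/2)$, so a change of variables yields $\mathbb E_Pe^{V/2}\le2^d$. Hence $P(V>2d+10)\le0.01$.

Let $z$ be any point with $V(z)\le2d+10$, and put $s=1/(6d+20)$. The map $y\mapsto(1-s)y+sz$ multiplies volumes by $(1-s)^d$ and raises $V$ by at most $s(2d+10)$. The image of $\{g\le q+\tau\}$ under this map therefore has mass at least
$$0.79\,\big(1-s(3d+10)\big)>0.21.$$
This image cannot be contained in $\{g<q\}$. On it, $g\le(1-s)(q+\tau)+sg(z)$. Thus
$$g(z)\ge q+\tau-\tau(6d+20). \tag{17}$$

The convex set $A=\{g\le q+\tau\}\cap\{V\le2d+10\}\cap\mathcal G$ has mass at least $0.77$. Apply (F5) with $H=\sum_{t\in I}H_t$. Since $0.77^2+\frac34>1$, there are $\theta,\theta'\in A$ with $\sum_tY_t\ge\sum_ts_t/C_0$. Their midpoint $z$ lies in $A$, and the Hessian lower bound on $\mathcal G$ gives
$$g(z)\le q+\tau-\frac{\eta e^{-u}}8\sum_{t\in I}Y_t.$$
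Comparing with (17), we obtain $\eta\sum_{t\in I}s_t\le8C_0e^u\tau(6d+20)\le\Gamma d$. ∎
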